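# Reformulating a Behavior as an RCNMS Control Problem: The Exact Limit of Decidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Supervisor synthesis can be skipped, or confined to parts of a model, when the model has the RCNMS format of Goorden et al. and a suitable dependency graph. These guarantees depend on how the model is written down. This paper determines how far they can be extended by rewriting models automatically. The input is a finite automaton whose events are assigned to components. The task is to find an RCNMS control problem with the same generated and marked languages, the same assignment of events, and dependencies within a prescribed graph $G$. Its existence is shown to be decidable if and only if no vertex of $G$ has edges to two distinct vertices of one strongly connected component. For every other graph, the size of the required components has no computable bound. For graphs without cycles or self-loops, $N2^N$ states per component suffice whenever an $N$-state automaton can be rewritten, and $2^{N/3}$ can be necessary.

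## 1. Introduction

Supervisory control theory derives a safe, controllable, nonblocking, and maximally permissive supervisor from models of a plant and its requirements (Ramadge and Wonham, 1987). For modular models this computation is hard (Gohari and Wonham, 2000), so conditions under which it can be avoided are valuable.

Goorden et al. (2021) give such conditions. In their RCNMS format, the plant consists of strongly connected components without shared events, and each requirement guards a controllable event by a condition on component states. If the resulting dependency graph is acyclic, synthesis is unnecessary. Otherwise, it is needed only for certain partial control problems around the cycles.

These results apply only after a system has been put into the format. Goorden et al. adjust their production line model for this purpose, and they remark that several well-known examples are hard to fit. A natural improvement would be a tool that takes an arbitrary model and finds an equivalent RCNMS model with a favorable dependency graph, whenever there is one.

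This paper determines exactly when such a tool exists. Equivalence means that the generated and marked languages are preserved and that every event stays with its component. The component automata and the guards may be redesigned freely. There are three contributions.

First, for acyclic graphs the cost of rewriting is singly exponential. If an $N$-state behavior can be rewritten, then $N2^N$ states per component suffice. An example with one sensor and one actuator needs $2^{N/3}$.

Second, rewriting remains decidable for many cyclic graphs. Call a vertex with edges to two distinct vertices of one strongly connected component a *cyclic fork*. A single algorithm handles all graphs without a cyclic fork. These include directed cycles of any length, and acyclic graphs with self-loops added anywhere.

Third, every graph with a cyclic fork makes the problem undecidable. No terminating algorithm even separates the behaviors that fit this graph from those that fit no graph, and no computable function bounds the components needed. In particular, it is undecidable whether a behavior can be rewritten so that all partial control problems have at most two components.

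The closest earlier work concerns decentralized observation. Tripakis (2004) shows that it is undecidable whether local observations jointly determine membership in a regular language. Thistle (2005) and Yin (2026) prove related undecidability results, and Tripakis and Rudie (2021) give a decidable condition for a fixed way of combining local decisions. With finite-state observers and an arbitrary combination rule, the question becomes the separation of rational relations by recognizable ones. That is also undecidable in general; see Barceló et al. (2023).

These results do not determine the boundary for dependency graphs, because here the observed language must itself be generated by components that read each other only along $G$. This restriction is what makes the second contribution possible, and it is the main obstacle in the third. It also distinguishes the problem from realization with shared events (Zielonka, 1987; Castellani et al., 1999), where all participants of an event can update their states. Cyclic forks are different from the information forks of distributed reactive synthesis (Finkbeiner and Schewe, 2005).

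Two ideas are borrowed in the proofs. One is the factorization patterns of Czerwiński et al. (2017). The other is the separation of incorrect machine computations by bounded prefixes, as in Hunt (1982).

Section 2 gives the preliminaries, and Section 3 defines the problem. Sections 4, 5, and 6 present the three contributions. Section 7 discusses examples, and Section 8 concludes. The proofs are in the appendices.

## 2. Preliminaries

### 2.1. Automata

Automata are finite and deterministic, with a partial transition function $\delta$, an initial state, and marked states. Events are controllable or uncontrollable. The generated and marked languages of $K$ are $\mathcal L(K)$ and $\mathcal L_m(K)$. An automaton is *complete* if $\delta$ is total. A reachable automaton is *minimal* if no two states have the same generated and marked continuations. Synchronous composition is written $\parallel$.

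### 2.2. Control problems

A control problem $(\mathcal P,\mathcal R)$ satisfies **RCNMS** (Goorden et al., 2021) if the following hold.

1. The plant automata in $\mathcal P$ have pairwise disjoint alphabets.
2. Each of them is strongly connected and has a marked state.
3. Each requirement has the form "$e$ **needs** $C$" with $e$ controllable, and there is at most one per event. The condition $C$ is a nonempty disjunction of conjunctions of literals $P.q$ and $\neg P.q$. A conjunction mentions each plant at most once, and one-state plants do not occur negated.

Thus every condition is satisfiable, and every nonempty set of state tuples can be written as a condition. The problem satisfies **CNMS** if, in addition, the conditions mention only *sensors*, which are plants with only uncontrollable events.

The automaton $\mathcal P\parallel\mathcal R$ is the product of the plants, with each guarded event disabled wherever its condition is false. The *dependency graph* has an edge from $P$ to $P'$ if the condition of some event of $P$ mentions $P'$.

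### 2.3. Directed graphs

Let $G=(V,E)$ be a finite directed graph, and let $\mathrm{Out}(v)$ be the set of out-neighbors of $v$. Strongly connected components are abbreviated as SCCs. Self-loops can cause blocking, so in this paper they count as cycles.

Let $W$ be the set of vertices from which a cycle can be reached, and let $U=V\setminus W$. No edge leads from $U$ to $W$, and every vertex of $W$ has an out-neighbor in $W$. The *partial control problems* of Goorden et al. correspond to the weakly connected components of the subgraph induced by $W$.

## 3. Formulations of a Behavior

### 3.1. Observations from examples

Consider a one-slot buffer in which an event $\mathit{put}$ of a producer alternates with an event $\mathit{take}$ of a consumer, with all states marked. The usual requirement automaton violates RCNMS. However, each component can count its own events modulo two. Then $\mathit{put}$ needs equal counts and $\mathit{take}$ needs different counts, which is an RCNMS model of the same behavior.

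Now let $a$ and $b$ belong to different components, and let a third event be allowed after $ab$ but not after $ba$. No rewriting is possible. The state of a component depends only on its own events, so $ab$ and $ba$ lead to the same global state.

The question is therefore whether the memory of a requirement can be distributed over the components.

### 3.2. Problem statement

A *behavior* over $V$ is a reachable automaton $K$ with at least one marked state, together with a partition of its alphabet into nonempty sets $\Sigma_v$, $v\in V$. Typically, $K$ is a plant composed with arbitrary requirements. The projection onto $\Sigma_v$ is written $\pi_v$.

**Definition 1 (Formulation).** A *$G$-formulation* of $K$ is an RCNMS control problem $(\mathcal P,\mathcal R)$ with $\mathcal P=\{P_v\mid v\in V\}$ such that

- the alphabet of $P_v$ is $\Sigma_v$, possibly extended with fresh events;
- the dependency graph is a subgraph of $G$;
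- $\mathcal P\parallel\mathcal R$ and $K$ have the same generated and marked languages.

By the last condition, fresh events are never executed. The *reformulation problem for $G$* asks whether a given behavior has a $G$-formulation.

## 4. Reformulating with Acyclic Dependency Graphs

In an acyclic formulation, every combination of local states can be reached from every other. Two states of a component can then be merged if they correspond to the same state of $K$ in every context. It turns out that each resulting class is determined by one set of states of $K$ and one element of that set. This bounds the components and makes exhaustive search possible. The proof is in Appendix A.

**Theorem 1 (Acyclic graphs).** *Let $G$ be acyclic, in particular free of self-loops. If a behavior with $N$ states has a $G$-formulation, then it has one with at most $N2^N$ states per component.*

*Moreover, for every $m\ge1$ there is a behavior with $3m$ states and two components that has a CNMS formulation, while each of its formulations has a component with at least $2^m$ states.*

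## 5. Reformulating without Cyclic Forks

With cycles, not every combination of local states need be reachable, and the merging argument fails. Decidability then depends on the following property.

**Definition 2 (Cyclic fork).** A *cyclic fork* is a vertex $v$ with two distinct out-neighbors $a$ and $b$ in the same SCC. The vertex $v$ may lie inside or outside this SCC, and it may equal $a$ or $b$.

An obvious obstacle to rewriting is a *conflict*. This is a pair of runs after which a guard must take different values, although every component read by the guard has the same history in both. In general, the absence of conflicts is not enough, since telling histories apart may require infinite memory.

Without cyclic forks, the components read by one guard lie in different SCCs. Between SCCs, waiting goes in one direction only, so the side that is being read can run arbitrarily far ahead. This allows histories from different runs to be combined into one run. As a result, if no finite memory suffices for a guard, then an actual conflict exists. An algorithm can therefore search for a formulation and for conflicts in parallel. The proof is in Appendix B.

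**Theorem 2 (No cyclic fork).** *There is an algorithm that, given a graph $G$ without a cyclic fork and a behavior $K$, decides whether $K$ has a $G$-formulation and constructs one if it exists.*

## 6. Reformulating with Cyclic Forks

Within one SCC, components can keep each other in step. The construction in Appendix C lets one component write two tracks, which agree only if they describe an accepting computation of a Turing machine. The other components on a closed walk copy one of these tracks. No component records which one, because this choice is held only in their relative positions. A final event of the fork vertex is allowed if the first track was copied.

If the machine rejects, the tracks differ within a bounded prefix, and the fork vertex can recover the choice. If it accepts, both choices can produce identical local histories.

**Theorem 3 (Cyclic fork).** *Let $G$ be any fixed graph with a cyclic fork.*

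1. *No decidable set contains every behavior with a $G$-formulation and excludes every behavior that has no formulation on any graph.*
2. *There is no computable function $f$ such that every behavior $K$ with a $G$-formulation has a formulation, on some graph, with at most $f(|K|)$ states per component. Here $|K|$ is the description size of $K$.*

*Both statements hold for behaviors in which all events are controllable and all states are marked.*

Together, Theorems 2 and 3 classify all graphs. They also settle whether rewriting can be used to make the partial control problems small.

**Corollary 1 (Classification).** *The reformulation problem for $G$ is decidable if and only if $G$ has no cyclic fork.*

*For fixed $k$, it is decidable whether a behavior has a formulation whose partial control problems each have at most $k$ components if and only if $k\le1$. If self-loops are forbidden in the formulation, this holds if and only if $k\le2$.*

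## 7. Examples

The six-component example in Section 6.1 of Goorden et al. (2021) has two cycles of length two. A fifth component reads one vertex of each, and a sixth reads the fifth. Their method yields a single partial control problem containing all six components. Still, there is no cyclic fork, so reformulation for this graph is decidable.

Two interlocked actuators, each of which reads only the other, also give a decidable graph. Adding a third component that reads both makes it undecidable.

The buffer of Section 3.1 shows that cyclic forks can be unavoidable. The producer has the same state after $\mathit{put}$ and after $\mathit{put}\,\mathit{take}$, but $\mathit{put}$ is enabled only after the latter. So its guard reads the consumer. Comparing $\varepsilon$ with $\mathit{put}$ then shows that this guard also reads the producer, and that the guard of $\mathit{take}$ reads the producer. Every formulation of this buffer therefore has a cyclic fork.

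## 8. Conclusion

The method of Goorden et al. can be extended algorithmically from models written in its format to all equivalent models, provided that the target graph has no cyclic fork. For every other target graph, no terminating rewriting tool is both sound and complete.

The results assume exact preservation of the languages and a fixed assignment of events to components. They do not cover rewriting that adds executed communication events or gives up part of the behavior. The algorithm of Theorem 2 comes with no explicit complexity bound, and finding one is left for future work.

## References

Barceló, P., Figueira, D., Morvan, R., 2023. Separating automatic relations. MFCS 2023. arXiv:2305.08727.

Berstel, J., 1979. *Transductions and Context-Free Languages*. Teubner.

Castellani, I., Mukund, M., Thiagarajan, P.S., 1999. Synthesizing distributed transition systems from global specifications. FSTTCS 1999.

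Czerwiński, W., Martens, W., van Rooijen, L., Zeitoun, M., Zetzsche, G., 2017. A characterization for decidable separability by piecewise testable languages. *Discrete Mathematics and Theoretical Computer Science* 19(4). arXiv:1410.1042.

Finkbeiner, B., Schewe, S., 2005. Uniform distributed synthesis. LICS 2005.

Gohari, P., Wonham, W.M., 2000. On the complexity of supervisory control design in the RW framework. *IEEE Transactions on Systems, Man, and Cybernetics, Part B* 30(5).

Goorden, M., van de Mortel-Fronczak, J., Reniers, M., Fabian, M., Fokkink, W., Rooda, J., 2021. Model properties for efficient synthesis of nonblocking modular supervisors. *Control Engineering Practice* 112, 104830. arXiv:2007.05795.

Hunt III, H.B., 1982. On the decidability of grammar problems. *Journal of the ACM* 29(2).

Ramadge, P.J., Wonham, W.M., 1987. Supervisory control of a class of discrete event processes. *SIAM Journal on Control and Optimization* 25(1).

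Thistle, J.G., 2005. Undecidability in decentralized supervision. *Systems & Control Letters* 54(5).

Tripakis, S., 2004. Undecidable problems of decentralized observation and control on regular languages. *Information Processing Letters* 90(1).

Tripakis, S., Rudie, K., 2021. Decentralized observation of discrete-event systems: At least one can tell. arXiv:2108.04523.

Yin, X., 2026. Decentralized decision-making for finite-state systems over finite alphabets is undecidable. arXiv:2606.18126.

Zielonka, W., 1987. Notes on finite asynchronous automata. *RAIRO Theoretical Informatics and Applications* 21(2).

## Appendix A. Proof of Theorem 1

Three lemmas are proved first. They apply to arbitrary graphs and are reused later.

A *$G$-network* consists of automata $P_v$ over $\Sigma_v$ with state sets $Q_v$, and a guard $g_e\subseteq\prod_{u\in\mathrm{Out}(v)}Q_u$ for each $e\in\Sigma_v$. Uncontrollable events have the full product as their guard. An event is enabled if its local transition is defined and its guard holds. The network *realizes* $K$ if it has the same generated and marked languages. It is *proper* if, for each $v\in U$, the automaton $P_v$ is strongly connected, has a marked state, and has only nonempty guards.

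**Lemma 1.**

(i) *In a proper network, any subset of $U$ that is closed under out-neighbors can be taken from any tuple of states to any other by its own events.*

(ii) *A behavior has a $G$-formulation if and only if a proper $G$-network realizes it. The passage to a network keeps all state sets, and the passage back keeps those in $U$.*

*Proof.* Part (i) is the argument of Theorem 2 of Goorden et al. (2021). Add the vertices one at a time, each after its out-neighbors. The new component can follow any local path, because before each step the earlier components can be moved into the guard. Afterwards they can be moved to their targets.

For (ii), start with a formulation and delete the fresh events, which preserves the languages. By the argument for (i), every transition of a component in $U$ is executed in some run. So no such transition is deleted, and the network is proper.

Conversely, start with a proper network. For each $v\in W$, restrict $P_v$ to its reachable states, restrict the guards accordingly, and choose $v^+\in\mathrm{Out}(v)\cap W$. Add a marked state $z_v$ and a fresh controllable event that leads from every old state to $z_v$, and from $z_v$ to the initial state. This makes $P_v$ strongly connected.

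Give the fresh event the condition $P_{v^+}.z_{v^+}$, and use the same condition for every empty guard of $v$. No state $z_v$ is ever entered, since entering one requires that one is already occupied. Omit full guards, and write each remaining guard as the disjunction of its tuples. The result is a $G$-formulation. ∎

A *layered system* consists of automata with nonempty state sets $A_1,\dots,A_r$ and disjoint alphabets $\Lambda_1,\dots,\Lambda_r$. Its states are tuples. An event of $\Lambda_j$ changes only coordinate $j$, according to the $j$-th automaton, and whether it is enabled depends only on coordinates $1,\dots,j$. This gives the following property.

> **(P)** If a word leads from $x$ to $y$, then its projection onto layers $1,\dots,j$ leads from $(x_{\le j},z)$ to $(y_{\le j},z)$, for every $z$.

Every $G$-network is a layered system. The layers are the SCCs of $G$, ordered so that no edge leads to a higher layer and the vertices of $U$ come first. One such order is fixed for $G$.

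Let $Z$ be a set of states that is closed under transitions. A map $\varphi$ from $Z$ to the states of an automaton is a *morphism* if $x$ and $\varphi(x)$ enable the same events and $\varphi(xe)=\varphi(x)e$. If a network realizes a minimal $K$, then words reaching the same network state reach the same state of $K$. This defines a morphism from the reachable network states onto $K$, under which $x$ is marked exactly when $\varphi(x)$ is.

Below, $x[q]$ denotes $x$ with coordinate $j$ replaced by $q$.

**Lemma 2.** *Let $Z$ be the set of states reachable from a state $b$ of a layered system, and let $\varphi$ be a morphism from $Z$ to an automaton with $N$ states. Suppose that layers $1,\dots,j$ can be taken from any tuple to any other by their own events. Then $Z=A_1\times\dots\times A_j\times Z'$ for some $Z'$, and the equivalence on $A_j$ given by*
$$q\sim q'\iff \varphi(x[q])=\varphi(x[q'])\text{ for all }x\in Z$$
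*has at most $N2^N$ classes.*

*Proof.* The form of $Z$ follows from the assumption and (P). For $q\in A_j$ and $y\in Z'$, put
$$\langle q,y\rangle=(b_{<j},q,y),\qquad f_q(y)=\varphi\langle q,y\rangle.$$
The layers below $j$ can be taken to any tuple by a word of their own that does not depend on $q$ or $y$. Hence $f_q=f_{q'}$ implies $q\sim q'$. Let $y_0=b_{>j}$. It suffices to show that $f_q$ is determined by its image and the value $f_q(y_0)$.

Suppose that $f_q$ and $f_{q'}$ have the same image $F$ and agree at $y_0$. Fix $y\in Z'$. Some word $t$ leads from $\langle q,y_0\rangle$ through $b$ to $\langle q,y\rangle$. Since $\varphi$ is a morphism, $t$ is also executable from $\langle q',y_0\rangle$. Each coordinate is updated only by its own events, so $t$ leads from there to $\langle q'',y\rangle$ for some $q''$. Thus $f_{q''}(y)=f_q(y)$.

Let $t'$ be the projection of $t$ onto layers $1,\dots,j$. By (P), it leads from $\langle q,z\rangle$ to itself for every $z\in Z'$, so it fixes every state of $F$. It also leads from $\langle q',y\rangle$ to $\langle q'',y\rangle$. As $f_{q'}(y)\in F$, it follows that $f_{q'}(y)=f_{q''}(y)=f_q(y)$. ∎

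**Lemma 3.** *If a proper $G$-network realizes a behavior with $N$ states, then so does one whose components in $U$ have at most $N2^N$ states each.*

*Proof.* Assume that the behavior $K$ is minimal. Let $\varphi$ be the morphism from the set $Z$ of reachable network states onto $K$. By Lemma 1(i), Lemma 2 applies to every vertex of $U$.

Choose a representative $\bar q$ of each class. Let $\bar x$ be $x$ with all coordinates in $U$ replaced by their representatives. Replacing them one at a time shows that $\bar x\in Z$ and $\varphi(\bar x)=\varphi(x)$ for all $x\in Z$.

Keep only the representatives, redirect the initial states and transitions to representatives, and restrict the guards and markings. A state $\bar x$ keeps its enabled events and its marking, and its successors keep their images under $\varphi$. So the new network realizes $K$.

It remains to check properness. Each component has a marked state, because $\mathcal L_m(K)\ne\emptyset$. An event that labels a transition in $U$ is enabled at some $x\in Z$, hence at $\bar x$, so its guard stays nonempty. The guards of events without transitions can be made full.

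For strong connectivity, suppose that $q\sim q'$ and that $\delta(q,e)$ is defined. For $x\in Z$, take a word that moves the lower layers into $g_e$, executes $e$, and moves them back. It leads from $x[q]$ to $x[\delta(q,e)]$. It is therefore executable from $x[q']$, and it leads to $x[\delta(q',e)]$ with the same image under $\varphi$. Hence $\delta(q,e)\sim\delta(q',e)$. Every path of the old component thus gives a path between the corresponding representatives. ∎

*Proof of Theorem 1.* For acyclic $G$ one has $U=V$, so Lemmas 1 and 3 give the upper bound.

For the lower bound, take a sensor whose states are an initial state $\mathit{fresh}$ and the subsets of $\{1,\dots,m\}$. Event $t_i$ toggles membership of $i$, treating $\mathit{fresh}$ as the empty set. A reset event leads from every state to $\mathit{fresh}$.

The actuator has states $1,\dots,m$ and starts in $1$. Event $\mathit{next}$ advances it cyclically and needs $\mathit{fresh}$. Event $b_i$ is a self-loop at state $i$ and needs a sensor state containing $i$. All states are marked. This model satisfies CNMS.

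Its future depends only on the actuator state $i$ and on whether the sensor is $\mathit{fresh}$, a set containing $i$, or a set not containing $i$. So its behavior has an automaton with $3m$ states.

For a set $I$, let $t_I$ list the events $t_i$ with $i\in I$. If $i\in I\setminus J$, then $b_i$ is enabled after $\mathit{next}^{i-1}t_I$ but not after $\mathit{next}^{i-1}t_J$. The actuator histories are equal. In every formulation, the $2^m$ words $t_I$ therefore lead to distinct sensor states. ∎

## Appendix B. Proof of Theorem 2

The first lemma gives a necessary condition that can be tested by finite search. Fix the layer alphabets. A *cover* of an SCC $C$ of an automaton $H$ is a layered system with a morphism from all its states to the restriction of $H$ to $C$. This morphism is onto, because $C$ is strongly connected.

**Lemma 4.** *Suppose that there is a morphism from the reachable states of a layered system onto an automaton $H$ with $N$ states. Then every SCC of $H$ has a cover with at most $N2^N$ states per layer.*

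*Proof.* Fix an SCC $C$ of $H$. In the graph induced by the reachable states that are mapped into $C$, choose an SCC $B$ without outgoing edges. Every cycle through $B$ is mapped into $C$, so $B$ is also an SCC of the whole system.

For $x,y\in B$, apply (P) to paths from $x$ to $y$ and back. This gives $(y_{\le j},x_{>j})\in B$ for every $j$. Replacing prefixes in this way for $j=r-1,\dots,1$ shows that $B=B_1\times\dots\times B_r$, where $B_j$ is the set of $j$-th coordinates of $B$.

Restrict each layer to $B_j$. A transition from $B$ is retained exactly when it stays in $B$. By the choice of $B$, this holds exactly when its image stays in $C$. So the restriction is a strongly connected cover of $C$.

By (P), Lemma 2 applies to each layer of this cover. Keep one representative per class and redirect the transitions, as in Lemma 3. Enabled events and images are preserved, so the result is a cover of the stated size. ∎

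For a nonempty alphabet $\Delta$, let $\Delta^{\circledast}$ be the set of words over $\Delta$ in which every letter of $\Delta$ occurs.

**Lemma 5** (Czerwiński et al., 2017, Lemma 3.1). *For every infinite sequence of words over a finite alphabet, there are words $w_0,\dots,w_p$, nonempty alphabets $\Delta_1,\dots,\Delta_p$, and a subsequence whose $h$-th member, for each $h\ge1$, lies in*
$$w_0(\Delta_1^{\circledast})^h\,w_1\cdots(\Delta_p^{\circledast})^h\,w_p. \tag{1}$$

The sets (1) decrease with $h$, so further subsequences have the same property. The next lemma is the central step.

**Lemma 6.** *Let every SCC of an automaton $H$ have a cover. Let $X,Y\subseteq\mathcal L(H)$, where membership in each depends only on the state reached, and let $\Gamma_j\subseteq\Lambda_j$ for all $j$. Suppose that no $s\in X$ and $s'\in Y$ have the same projection onto every $\Gamma_j$. Then there are complete automata $O_j$ over $\Gamma_j$ such that no $s\in X$ and $s'\in Y$ have projections that reach the same state in every $O_j$.*

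*Proof.* Suppose not. Taking products of automata gives, for every $k$, words $s_k\in X$ and $s'_k\in Y$ with the following property. For each $j$, their $\Gamma_j$-projections reach the same state in every complete automaton with at most $k$ states.

*Lifting the runs.* Let $\hat H$ be the disjoint union of the covers, with combined map $\varphi$. Whenever an $e$-transition from $\varphi(x)$ leaves its SCC, add a *bridge* labeled $e$ from $x$ to a fixed preimage of its target. Start $\hat H$ in a preimage of the initial state. Then $\varphi$ is a morphism from $\hat H$ to $H$, so each word of $\mathcal L(H)$ has a unique run in $\hat H$.

Regard runs as words over the transitions of $\hat H$, and apply Lemma 5 to the runs of the $s_k$. Pass to a further subsequence in which the states at the borders of the $2p+1$ factors of (1) are constant. Let $\mathrm{Run}(h)$ be the set of runs that have a factorization (1) with these border states.

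The set $\mathrm{Run}(h)$ is regular. All its runs end in the same state, so their labels are in $X$. No run uses a bridge twice, so each $\Delta_i$ consists of transitions of a single cover.

Do the same for the $s'_k$ within this subsequence, obtaining sets $\mathrm{Run}'(h)$ with labels in $Y$. Renumber the remaining pairs.

*Matching one layer.* Fix $h$ and $j$. The $\Gamma_j$-projections of the labels of $\mathrm{Run}(h)$ form a regular language. It contains the projection of $s_k$ for all $k\ge h$, and hence that of $s'_k$ for all large $k$. So some run in $\mathrm{Run}(h)$ and some run in $\mathrm{Run}'(h)$ have the same $\Gamma_j$-projection.

For $j=r,r-1,\dots,1$ in turn, choose such runs $\rho_j\in\mathrm{Run}(h_j)$ and $\rho'_j\in\mathrm{Run}'(h_j)$. Here $h_j$ is taken larger than the total length of all runs chosen for the higher layers.

*Combining the layers.* A run $\rho$ is now constructed that has the border states of $\mathrm{Run}(1)$ and, for every $j$, the same $\Lambda_j$-projection as $\rho_j$. The factors $w_i$ are common to all $\rho_j$ and are copied.

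Consider the factor belonging to $\Delta_i$, from border state $x$ to border state $y$. Let $\alpha_j$ be the sequence of layer-$j$ transitions in this factor of $\rho_j$. Its events take layer $j$ from $x_j$ to $y_j$. Each of these transitions has a source tuple in the cover.

Interleave the sequences from the top down, starting with $\alpha_r$. Suppose that $\alpha_{j+1},\dots,\alpha_r$ have been interleaved into $\sigma$. Then $|\sigma|<h_j$. The factor of $\rho_j$ consists of $h_j$ blocks that each contain every transition of $\Delta_i$. Match the $k$-th transition of $\sigma$ with an occurrence of the same transition in the $k$-th block, and order $\sigma$ and $\alpha_j$ by their positions in $\rho_j$. Every transition of $\sigma$ then occurs while layer $j$ is in the state given by its source tuple. Later insertions of lower layers preserve this.

In the final sequence, each event of layer $j$ occurs while layers $1,\dots,j$ agree with its source tuple, so it is enabled. The events therefore lead from $x$ to $y$, as required.

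The label of $\rho$ is in $X$. The same construction on the $\rho'_j$ gives a run with label in $Y$. The two labels have the same projection onto every $\Gamma_j$, a contradiction. ∎

*Proof of Theorem 2.* Minimize $K$, let $N$ be its number of states, and write $L=\mathcal L(K)$ and $L_m=\mathcal L_m(K)$. For $v\in W$, compute an automaton $B_v$ that generates $\pi_v(L)$ and marks $\pi_v(L_m)$.

A *candidate* is a choice, for each $v\in U$, of a strongly connected automaton $B_v$ over $\Sigma_v$ with a marked state and at most $N2^N$ states. Up to isomorphism there are finitely many candidates. For a candidate, let $H$ be the reachable part of $K\parallel(\parallel_{v\in V}B_v)$, and let $N_H$ be its number of states. For $e\in\Sigma_v$, put
$$X_e=\{s\mid se\in L\},\qquad Y_e=\{s\in L\mid se\notin L,\ \pi_v(s)e\in\mathcal L(B_v)\}.$$
A *conflict* for $e$ is a pair $s\in X_e$, $s'\in Y_e$ such that

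- $\pi_u(s)=\pi_u(s')$ for all $u\in\mathrm{Out}(v)\cap W$, and
- $\pi_u(s)$ and $\pi_u(s')$ reach the same state of $B_u$ for all $u\in\mathrm{Out}(v)\cap U$.

It is shown next that $K$ has a $G$-formulation if and only if some candidate satisfies the following conditions.

(a) For every $s\in L$, each $B_v$ generates $\pi_v(s)$. Moreover, $s\in L_m$ if and only if each $B_v$ marks $\pi_v(s)$.

(b) $Y_e=\emptyset$ for uncontrollable $e$, and $X_e\ne\emptyset$ whenever $e$ labels a transition of some $B_v$ with $v\in U$.

(c) Every SCC of $H$ has a cover with at most $N_H2^{N_H}$ states per layer.

(d) No event has a conflict.

*Necessity.* Take a network as in Lemma 3, and use its components in $U$ as the candidate. For every $v$, one has $\pi_v(L)\subseteq\mathcal L(B_v)\subseteq\mathcal L(P_v)$, and likewise for the marked languages. This gives (a).

After a word of $Y_e$, the local transition is defined but $e$ is disabled, so its guard is false. After a word of $X_e$, its guard is true. This gives (d) and the first part of (b). The second part follows from Lemma 1(i).

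For (c), replace $P_v$ by $P_v\parallel B_v$ for $v\in W$, with guards that ignore the added coordinate. The network still realizes $K$, and its state now determines the state of $H$. So Lemma 4 applies.

*Sufficiency.* By (a), $\mathcal L(H)=L$. Fix a controllable $e\in\Sigma_v$ and a tuple of states of the $B_u$ with $u\in\mathrm{Out}(v)\cap U$. Restrict $X_e$ and $Y_e$ to the words that reach this tuple. Membership in both restricted sets depends only on the state of $H$.

Since $G$ has no cyclic fork, each layer contains at most one vertex $u$ of $\mathrm{Out}(v)\cap W$. Put $\Gamma_j=\Sigma_u$ if layer $j$ contains such a vertex, and $\Gamma_j=\emptyset$ otherwise. By (c) and (d), Lemma 6 supplies a complete automaton for each such $u$. Mark all its states.

Do this for all controllable events and all tuples. For $u\in W$, let $P_u$ be the product of $B_u$ with all automata supplied for $u$. For $u\in U$, let $P_u=B_u$. Give full guards to uncontrollable events and to events without transitions. For every other $e\in\Sigma_v$, let $g_e$ consist of the tuples over $\mathrm{Out}(v)$ reached by words of $X_e$.

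Each guard is true after the words of $X_e$ and false after those of $Y_e$. After every other word of $L$, the event is locally undefined. By induction on word length, the network generates $L$. It marks $L_m$ by (a) and is proper by (b). Lemma 1 gives a formulation.

*The algorithm.* Conditions (a)–(c) are decidable, so discard the candidates that violate them. Then run two searches in parallel. The first enumerates proper $G$-networks until one realizes $K$. The second enumerates pairs of words until every remaining candidate has a conflict. By the equivalence just proved, exactly one search succeeds. ∎

## Appendix C. Proofs of Theorem 3 and Corollary 1

Let $v$ have distinct out-neighbors $a$ and $b$ in one SCC. Simple paths from $a$ to $b$ and back form a closed walk
$$a=p_0\to p_n\to p_{n-1}\to\dots\to p_1\to p_0,$$
where $n\ge1$, $b=p_k$ for some $k\ge1$, and $p_i\ne a$ for all $i\ge1$. Put $D=n+1$.

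Let $T$ be a deterministic Turing machine started on blank tape. Its configurations are nonempty words over an alphabet $\mathbb A$, the initial one is $c_0$, and accepting and rejecting configurations have no successor. It is standard that no decidable set contains all rejecting machines and no accepting machine. A behavior $K_T$ is constructed from $T$ below.

### C.1. The two tracks

A word over $\mathbb A\times\{1,2\}$ encodes a pair of words, namely its letters tagged 1 and its letters tagged 2. The step relation of $T$ is rational. By Nivat's theorem (Berstel, 1979), one can therefore construct a regular language $\mathit{Step}$ whose encoded pairs are exactly the pairs (configuration, successor).

Let $\mathit{Init}$ be $c_0$ tagged 2, and let $\mathit{Acc}$ be the regular set of accepting configurations tagged 1. With new letters $\#$ and $\dashv$, put
$$\Theta=\#^{2D}\ \mathit{Init}\ (\#^D\,\mathit{Step})^*\ \#^D\,\mathit{Acc}\ \dashv.$$
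Every prefix $y$ of a word of $\Theta$ has two *tracks* over $\mathbb A\cup\{\#\}$:

- $\tau_1(y)$ consists of the letters $\#$ and the letters tagged 1;
- $\tau_2(y)$ consists of $\#^D$, followed by the letters $\#$ and the letters tagged 2.

**Lemma 7.** *If $T$ accepts, then $\tau_1(y)\#^D=\tau_2(y)$ for some $y\in\Theta$. If $T$ rejects, then there is an $\ell$ such that, for all $y\in\Theta$, the infinite words $\tau_1(y)\#^\omega$ and $\tau_2(y)\#^\omega$ differ within their first $\ell$ letters.*

*Proof.* If $y\in\Theta$ has $m$ factors from $\mathit{Step}$, then
$$\tau_1(y)\#^D=\#^{3D}d_0\#^D\cdots d_m\#^D,\qquad \tau_2(y)=\#^{3D}d'_0\#^D\cdots d'_m\#^D.$$
Here $d'_0=c_0$, each $d'_{i+1}$ is the successor of $d_i$, and $d_m$ is accepting. An accepting computation gives the first claim.

Let $c_0,\dots,c_t$ be a rejecting computation. No $d_i$ is rejecting and no $c_i$ is accepting. So there is a least $i\le\min(m,t)$ with $d_i\ne c_i$. Then $d'_j=c_j$ for all $j\le i$. The two words therefore differ at or before the first $\#$ after $d'_i=c_i$. This position is bounded independently of $y$. ∎

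### C.2. The copying protocol

The *signature* $\mathrm{sig}(x)$ of a word over $\mathbb A\cup\{\#\}$ consists of its last letter, if any, its length modulo 2, and its number of letters $\#$ modulo $4D$.

There are stations $0,\dots,n$. Station 0 writes a prefix $y$ of a word of $\Theta$, and station $i\ge1$ writes a word $x_i$ over $\mathbb A\cup\{\#\}$. All words are initially empty. A move appends one letter, subject to the following rules.

- **Station 0** may move if $\mathrm{sig}(x_n)$ is the signature of a track of $y$.
- **Station 1**, before $\dashv$ is written, may append $c$ if $\mathrm{sig}(x_1c)$ is the signature of a track of $y$. It may also append $\#$ if $y=\varepsilon$ and the count of $\#$ in $\mathrm{sig}(x_1)$ is less than $D$. After $\dashv$, it may append $\#$ and nothing else.
- **Station $i\ge2$** may append $c$ if $\mathrm{sig}(x_ic)=\mathrm{sig}(x_{i-1})$.

Each station is a finite automaton. Station $i\ge1$ stores $\mathrm{sig}(x_i)$. Station 0 stores the state of a trim automaton for $\Theta$, the signatures of both tracks, and whether $y$ is empty or ends with $\dashv$.

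Name each move by its station, the current state of that station, and the letter. Its guard then refers only to the preceding station, where station $n$ precedes station 0. Place station $i$ at vertex $p_i$, taking the product if a vertex hosts several stations. Give each remaining vertex one state and one event without transitions. With all events controllable and all states marked, this is a proper $G$-network, since all $p_i$ lie in $W$.

The protocol is *settled in mode* $\mu\in\{1,2\}$ if $y\ne\varepsilon$ and $x_1=\dots=x_n=\tau_\mu(y)$.

**Lemma 8.** *Suppose that the protocol is settled in mode $\mu$ and $\dashv$ has not been written. Then station 0 can move, and no other station can. If its move extends $\tau_\mu(y)$ by $c$, then the next $n$ moves are forced: stations $1,\dots,n$ append $c$ in this order. The protocol is then settled in mode $\mu$ again. If its move leaves $\tau_\mu(y)$ unchanged, the protocol stays settled.*

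*Proof.* The numbers of letters $\#$ in the two tracks differ by exactly $D\ge2$. So a word whose number of letters $\#$ is within one of that of $\tau_\mu(y)$ never has the signature of the other track. Only track $\mu$ is therefore relevant to the moves considered.

A copying station whose word equals the word it reads is blocked by the parity of the length. This gives the first claim. Once $\tau_\mu(y)$ is extended by $c$, parity also blocks station 0 until $x_n$ changes. A station that is one letter behind the word it reads can append that letter and no other. The remaining claims follow. ∎

**Lemma 9.** *Every run in which station 0 makes $2D$ moves is settled at some time before the last of these moves.*

*Proof.* Consider the part of the run before move $2D$ of station 0. Write $\lambda_0=|y|$ and $\lambda_i=|x_i|$. By induction on the moves, all words consist of letters $\#$, and
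$$\lambda_n\le\dots\le\lambda_1\le\lambda_0+D<3D.$$
Indeed, in this range equal signatures mean equal lengths. Station $i\ge2$ therefore moves only from $\lambda_{i-1}-1$ to $\lambda_{i-1}$. Station 1 moves only to $\lambda_0$, to $\lambda_0+D$, or, when $\lambda_0=0$, to a value at most $D$.

Move $t\le2D$ of station 0 requires $\lambda_n\in\{t-1,\ t-1+D\}$. If the second case occurs for some $t\ge2$, the displayed inequalities show that the protocol is settled in mode 2 just before that move. So assume that $\lambda_n=t-1$ at move $t$, for all $2\le t\le2D$.

Suppose that station 1 moves to $t+D$ while $\lambda_0=t$, for some $1\le t\le D$. At that time $\lambda_n\le t$, by the assumption on move $t+1$. Hence $\lambda_1-\lambda_n\ge D>n-1$, so $\lambda_{i-1}\ge\lambda_i+2$ for some $i\ge2$. Station $i$ cannot move again in this part of the run. Thus $\lambda_n\le\lambda_i\le2D-2$ at move $2D$, contradicting $\lambda_n=2D-1$.

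No such move occurs, so $\lambda_1\le D$ just before move $D+1$ of station 0. At that time $\lambda_0=\lambda_n=D$, and the protocol is settled in mode 1. ∎

By Lemmas 8 and 9, $\dashv$ is always written while the protocol is settled. Its mode at that moment is the *mode of the run*, and it can be read from the signatures.

In a run of mode $\mu$, all $x_i$ stay in $\tau_\mu(y)\#^*$ after $\dashv$. For station 1 this is the rule. By induction, station $i\ge2$ is blocked until its predecessor has appended $\#$, and from then on it can only append $\#$.

Let $K_T$ be the reachable automaton of the protocol, extended by one bit that records the mode when $\dashv$ is written. Add a controllable event $\mathit{test}$ to $\Sigma_v$. It is a self-loop at exactly those states in which $\dashv$ has been written in mode 1. All states are marked. The behavior $K_T$ is computable from $T$.

### C.3. The reduction

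*Proof of Theorem 3.* Suppose that $T$ rejects, and take $\ell$ from Lemma 7. Extend the component at $a$ to remember up to the first $\ell$ letters of $\tau_1(y)$. Extend the component at $b$ in the same way for $x_k$. Add $\mathit{test}$ as a self-loop at every state of the component at $v$. Its guard requires that $\dashv$ has been written and that the two stored words agree after padding with $\#$ to length $\ell$.

This guard reads only $a$ and $b$. After $\dashv$ in mode $\mu$, one has $x_k\#^\omega=\tau_\mu(y)\#^\omega$. By Lemma 7, the guard therefore holds exactly in mode 1. So the extended network realizes $K_T$. It is proper because $a,b,v\in W$, and Lemma 1 gives a $G$-formulation.

Suppose that $T$ accepts, and take $y\in\Theta$ with $\tau_1(y)\#^D=\tau_2(y)$. Two runs write $y$.

1. Station 0 writes its first $\#$, and the other stations copy it. The protocol is now settled in mode 1 and completes $y$ by Lemma 8. After $\dashv$, the letter $\#$ is passed through stations $1,\dots,n$ a further $D$ times.
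2. While $y=\varepsilon$, the letter $\#$ is passed through stations $1,\dots,n$ a total of $D$ times. Station 0 then writes its first $\#$, and the other stations copy it. The protocol is now settled in mode 2 and completes $y$ by Lemma 8.

In both runs, the letters of the same word $\tau_2(y)$ pass through stations $1,\dots,n$ one at a time. Vertex $a$ hosts only station 0. So the two runs have the same projection onto every $\Sigma_u$, even when $u$ hosts several stations. They reach the same state in any network on any graph. Since $K_T$ enables $\mathit{test}$ after the first run only, no network realizes it, and it has no formulation.

A decidable set as in part 1 would thus separate rejecting from accepting machines, which is impossible.

For part 2, suppose that such an $f$ exists. It is decidable whether some network with at most $f(|K_T|)$ states per component realizes $K_T$, because there are finitely many over the given alphabets. By Lemma 1 the answer is yes if $T$ rejects, and it is no if $T$ accepts. This gives the same contradiction. ∎

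*Proof of Corollary 1.* The first statement combines Theorems 2 and 3.

The vertices $v,a,b$ of a cyclic fork lie in one partial control problem. That problem has at least two components, and at least three if there are no self-loops. Below these sizes, all admissible graphs on $V$ are free of cyclic forks, and Theorem 2 can be applied to each of them. This decides the question, since passing to a subgraph does not enlarge partial control problems.

For the remaining values of $k$, take the cycle $a\rightleftarrows b$. If self-loops are allowed, add one at $a$. Otherwise, add a third vertex with edges to $a$ and $b$. Every formulation on the resulting graph meets the size bound. A decision procedure would therefore give a set excluded by part 1 of Theorem 3. ∎
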